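# The Fragmentation of Optimal Multi-Distribution Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The shortest prediction set that covers several source distributions is a superlevel set of a mixture of their densities, and it need not be an interval. We ask how many pieces it has when the sources are Gaussian with unit variance and means in $[-A,A]$. Over all placements of at most $K$ sources, the largest number of pieces has order $\min\{K,1+A^2\}$. When the means fill the interval, the number is
$$\Big(\frac{3^{4/3}}{4\pi^{2/3}}+o(1)\Big)A^{4/3}$$
at every fixed coverage level, and we determine the lengths of almost all pieces and holes. Deleting sources can therefore multiply the number of pieces by a factor of order $A^{2/3}$. The first result comes from a fixed point of two interpolation problems. The second combines an inequality for band-limited functions with a doubly stochastic matrix attached to the Gaussian kernel.

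## 1. Introduction

When the source of a test point is hidden, one prediction set has to serve every source. Yang and Jin (2026) characterize the smallest such set at each covariate value, and design their Multi-Distribution Conformal Prediction (MDCP) procedure to approach it. For regression they fit Gaussian working models and observe that the resulting set is a finite union of intervals. This paper asks how many intervals the optimal set has.

Formally, fix the covariate and suppose the conditional laws of the label are Gaussian with a common variance, scaled to one. Let $\Theta\subseteq[-A,A]$ be the compact set of source means, and let $\phi$ be the standard normal density. The pointwise program of Yang and Jin becomes
$$\text{minimize }|\mathcal C|\quad\text{subject to}\quad\int_{\mathcal C}\phi(y-\theta)\,dy\ge1-\alpha\quad\text{for all }\theta\in\Theta. \tag{1}$$
We call the connected components of the solution its *pieces*, and write $M(\Theta)$ for their number. This number matters in three ways.

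**Reporting.** A method whose sets converge in measure to the optimum must eventually report at least $M(\Theta)$ intervals.

**Computation.** MDCP finds its regression sets on a grid of labels. Resolving the optimum takes at least $2M(\Theta)-1$ grid points.

**Binding sources.** The number of sources with positive dual weight lies between $M(\Theta)$ and $2M(\Theta)$. Counting pieces thus also counts the sources that determine the set.

One might expect closely spaced sources to merge into a single interval, or to give a bounded number of pieces per standard deviation. Both expectations fail.

### 1.1 Preview of Results

Our contributions are the following.

- We place $K$ sources in a range of length $O(\sqrt K)$ so that all of them bind and the optimum has $K$ pieces. The order $\sqrt K$ cannot be improved (Theorem 3.1).
- For $\Theta=[-A,A]$ we find the exact asymptotic number of pieces and their local geometry (Theorem 4.1). The count also holds for all sufficiently fine finite sets of sources (Corollary 4.4).
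- For the upper bound in that count, we prove Harnack-type inequalities for the mixed Hessian of $\log\det[e^{s_it_j}]$, valid for arbitrary real nodes (Lemma B.4).

**Related work.** Yang and Jin give the dual form of the optimum but do not count its pieces. The closest quantitative results concern the amplitude-constrained Gaussian channel. Abbott and Machta (2019) predicted order $A^{4/3}$ for the number of atoms of its optimal input, Firdaus, Barletta and Dytso (2026) proved a lower bound of that order, and two recent preprints treat the asymptotics (arXiv:2612.10235, arXiv:2612.08808). Those results concern a smooth entropy functional and do not cover the linear program (1). Theorem 3.1 shows in addition that, for (1), the exponent $4/3$ is not an upper bound once the parameter set is allowed to vary. Appendix A gives further credits.

## 2. Structure of the Optimal Set

Fix $\alpha\in(0,1)$ and put $c=1-\alpha$. Constants $C$ depend only on $\alpha$ unless stated otherwise. The dual of (1) maximizes
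$$\mathcal D(\lambda)=c\,\lambda(\Theta)-\int(\phi*\lambda-1)_+$$
over finite positive measures on $\Theta$. Given a maximizer, define
$$u=\lambda-dx,\qquad H=\phi*u,\qquad \mathcal C=\overline{\{H>0\}},\qquad v=1_{\mathcal C}-c,\qquad G=\phi*v.$$
Thus $H+1$ is the dual score and $G(\theta)$ is the over-coverage of source $\theta$. The atoms of $\lambda$ are the *binding* sources, and $N$ denotes their number.

**Proposition 2.1 (Basic structure).** *A dual maximizer exists, and each one has the following properties.*

1. *$\mathcal C$ is the unique solution of (1) up to null sets. Also $G\ge0$ on $\Theta$, and $G=0$ on the support of $\lambda$, which is finite.*
2. *$\lambda([x,x+1])\le C$ for all $x$. Hence each $F\in\{H,G\}$ is entire, with $|F(x+i\eta)|\le Ce^{\eta^2/2}$. For some $A'=A+C$, we have $H\le-1/2$ and $G\le-c/2$ outside $(-A',A')$.*
3. *$M(\Theta)\le N\le2M(\Theta)$ and $M(\Theta)\le C(1+A^2)$.*

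For finite $\Theta$, part 1 is due to Yang and Jin. All proofs are in Appendix B.

## 3. Worst-Case Placement of Sources

The two upper bounds on $M(\Theta)$ can be attained together.

**Theorem 3.1 (Maximal fragmentation).** *For every $K\ge1$ there are $K$ means in $[-C\sqrt K,C\sqrt K]$ such that all $K$ sources bind and the optimal set has exactly $K$ pieces. Consequently,*
$$\max\{M(\Theta):\Theta\subseteq[-A,A],\ |\Theta|\le K\}\asymp\min\{K,1+A^2\}.$$

The average distance between neighbouring means here is $O(K^{-1/2})$ standard deviations, yet the optimum has one piece per source.

The difficulty is that we choose only the means, while optimality dictates the weights. We therefore run the optimality conditions backwards. From trial means we build a set with exact coverage, and from that set a mixture having it as a superlevel set. We then show that the new means can equal the old ones.

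## 4. Dense Sources

Now let $\Theta=[-A,A]$ and $M=M(\Theta)$. By concavity of $\mathcal D$, we may take $\lambda$ symmetric. For $|x|\le A$ define the *depth* $d(x)=A-|x|$, and set
$$\omega(x)=(3\pi d(x))^{1/3},\qquad \Lambda(x)=\tfrac12\omega(x)^2,\qquad \nu(x)=\omega(x)/\pi.$$

**Theorem 4.1 (Counting law).** *As $A\to\infty$,*
$$M=\Big(\frac{3^{4/3}}{4\pi^{2/3}}+o(1)\Big)A^{4/3},\qquad |\mathcal C|=2(1-\alpha)A+O(1),$$
*and $N\in\{M,M+1\}$. Apart from $o(M)$ exceptions, a piece centred at $x$ has length $(1-\alpha+o(1))\,2\pi/\omega(x)$, and a hole centred at $x$ has length $(\alpha+o(1))\,2\pi/\omega(x)$.*

In words, the optimum is a comb whose teeth become finer towards the centre. The level $\alpha$ sets the fraction removed from each period but, to first order, does not affect the period. The shortest feasible interval has length $2A+O(1)$, so the holes save a fraction $\alpha$ of the length.

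### 4.1 Flatness of the Dual Score

The lower bound on $M$ starts from the fact that the score and the coverage are almost constant away from the boundary.

**Proposition 4.2 (Flatness).** *For $F\in\{H,G\}$ and $\omega=\omega(x)$,*
$$|F(x+i\eta)|\le\exp\{-\omega^2/2+\omega|\eta|+o(\omega^2)\},\qquad|\eta|\le\omega,$$
*uniformly as $d(x)\to\infty$.*

The functions $H$ and $G$ are smoothings of $u$ and $v$. They can be this flat only if $u$ and $v$ oscillate quickly.

**Proposition 4.3 (Spacing).** *For each $\varepsilon>0$ the following holds whenever $d(x)$ is large enough. Put $p=(1+\varepsilon)2\pi/\omega(x)$ and consider intervals centred at $x$. The one of length $p$ contains a binding source, the one of length $cp$ is not contained in $\mathcal C$, and the one of length $\alpha p$ meets $\mathcal C$.*

### 4.2 The Matching Bound and Finitely Many Sources

For the upper bound, we show that Proposition 4.2 is sharp at most locations. A derivative of $H$ or $G$ at one of its zeros is the integral of an almost nonnegative function against a positive kernel. That function is bounded away from zero just outside $[-A,A]$, and double stochasticity limits how quickly the kernel decays. Jensen's formula then bounds the number of zeros.

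The count does not require infinitely many sources.

**Corollary 4.4 (Fine finite sets).** *For each $A$ there is $\delta>0$ such that every finite $\delta$-net $\Theta$ of $[-A,A]$ has $M(\Theta)\in\{M,M+1\}$.*

Such a net can contain the configuration of Theorem 3.1. Deleting its other sources then raises the number of pieces from order $A^{4/3}$ to order $A^2$.

## 5. Conclusion

For Gaussian sources with a common variance, the optimal multi-distribution set has order $A^2$ pieces in the worst case, and asymptotically about $0.504\,A^{4/3}$ pieces when the sources are dense. These statements concern the exact population optimum; nearly optimal sets may be simpler. We have not determined the constant in Theorem 3.1 or the mesh needed in Corollary 4.4, and we have not treated unequal variances.

## References

- Abbott, M. C. and Machta, B. B. (2019). A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *J. Stat. Phys.* 176.
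- Boas, R. P. (1954). *Entire Functions.* Academic Press.
- Dytso, A., Yagli, S., Poor, H. V. and Shamai, S. (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. *IEEE Trans. Inf. Theory* 66.
- Evans, S. N., Hansen, B. B. and Stark, P. B. (2005). Minimax expected measure confidence sets for restricted location parameters. *Bernoulli* 11.
- Firdaus, I M. T. H., Barletta, L. and Dytso, A. (2026). An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667.
- Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems.* Interscience.
- Kashyap, N. and Krishnapur, M. (2020). How many modes can a constrained Gaussian mixture have? Preprint.
- Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.
- *Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow* (2026). arXiv:2612.10235.
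- *Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel* (2026). arXiv:2612.08808.
- Wang, H., Barletta, L. and Dytso, A. (2025). An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel. arXiv:2512.22691.
- Yang, Y. and Jin, Y. (2026). Multi-distribution robust conformal prediction. arXiv:2601.02998.

## A. Deferred Discussion

**Counting zeros and atoms.** The $O(A^2)$ bound uses the complex zero-counting method of Dytso et al. (2020). Kashyap and Krishnapur (2020) construct Gaussian mixtures with order $A^2$ modes, but their weights satisfy no optimality condition. Deducing many atoms from a flat mixture is the strategy of Wang et al. (2025) and, in local form, of Firdaus et al. (2026). In our problem an exponentially small oscillation of $H$ produces a unit oscillation of $v$, so the optimality conditions cannot be linearized around a constant.

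**Classical tools.** Lemma B.2 uses the Markov–Krein theory of canonical representations (Karlin and Studden, 1966). The function $J$ in Appendix B.5 is, up to a constant, the Harish-Chandra–Itzykson–Zuber integral, and its branching formula is classical. The test functions in Appendix B.4 follow the Beurling–Selberg and Logan approach to spectral gaps. Evans et al. (2005) apply a related duality to confidence sets for a bounded normal mean.

## B. Technical Proofs

Write $\phi_R$ for the centred normal density with standard deviation $R$. A *list* is a finite sorted multiset of reals, and zeros are counted with multiplicity. A *Gaussian sum with centres $T$* is a linear combination of the functions $\phi^{(j)}(\cdot-t)$, where $t\in T$ and $j$ is less than the multiplicity of $t$.

By Rolle's theorem, a nonzero Gaussian sum with $n$ centres has at most $n-1$ real zeros. Hence any $n-1$ prescribed zeros determine such a sum up to a factor, and it has no other real zeros.

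### B.1 Proof of Proposition 2.1

Choose a bounded interval $I$ having probability at least $c'>c$ under every source. Then $\mathcal D(\lambda)\le|I|-(c'-c)\lambda(\Theta)$. Since $\mathcal D$ is weakly continuous, it has a maximizer.

The analytic function $H$ tends to $-1$ at $\pm\infty$, so it has finitely many real zeros. Differentiating $\mathcal D$ in the directions $\delta_\theta$ and $\pm\lambda$ gives $G\ge0$ on $\Theta$ and $\int G\,d\lambda=0$. Since $G$ is analytic and tends to $-c$, the support is finite. Every feasible $\mathcal C'$ satisfies
$$|\mathcal C'|\ge c\lambda(\Theta)-\int_{\mathcal C'}H\ge\mathcal D(\lambda),$$
with equality throughout exactly when $\mathcal C'=\mathcal C$ almost everywhere.

A binding source $\theta$ has coverage $c<1$, so $\phi*\lambda\le1$ at some point within distance $C$ of $\theta$. This bounds $\lambda([\theta-1,\theta+1])$, and part 2 follows.

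The sum $H'$ has $2N$ centres and at least $2M(\Theta)-1$ zeros. The sum $G'$ has $2M(\Theta)$ centres and at least $N-1$ zeros. Finally, Jensen's formula on the disc of radius $4A'$ about $A'$ bounds the number of real zeros of $H$ by $CA'^2$. ∎

### B.2 Proof of Theorem 3.1

Set $b=110$.

**Lemma B.1 (Decay away from the centres).** *If the centres of a Gaussian sum $p$ satisfy $t_m\ge x_0+b\sqrt m$ for all $m$, then*
$$|p(x)|\le e^{1-(x_0-x)^2/b^2}\|p\|_1\qquad\text{for }x\le x_0-b.$$

*Proof.* Translate so that $x=0$, and put $k=\lfloor x_0^2/b^2\rfloor\ge1$. Then $t_m\ge b\sqrt{k+m}$. Split the centres, in order, into blocks of sizes $k_i=2^ik$ for $i\ge0$, padding the last block with large centres. The centres in block $i$ are at least $b\sqrt{k_i}$.

Fix $\kappa\in[1,2]$, and in block $i$ put $w_m=e^{\kappa t_m/\sqrt{k_i}}\ge e^b$. Multiply $\prod_m(1-w/w_m)$ by the Taylor polynomial of degree $k_i-1$ of its reciprocal. The result is
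$$\Pi_i(w)=1+\sum_{j=k_i}^{2k_i-1}q_{ij}w^j,\qquad |q_{ij}|\le3^{k_i}(2e^{-b})^j.$$
The coefficient bound follows by evaluating the majorant $(1+e^{-b}w)^{k_i}(1-e^{-b}w)^{-k_i}$ at $w=e^b/2$.

Expand $\prod_i\Pi_i(e^{\kappa t/\sqrt{k_i}})=1+\sum_\sigma\gamma_\sigma e^{\kappa y_\sigma t}$. This function of $t$ vanishes on the list of centres. Since $e^{s^2/2}p(s)$ is a combination of the corresponding functions $s^je^{ts}$,
$$p(0)=-\sum_\sigma\gamma_\sigma e^{\kappa^2y_\sigma^2/2}p(\kappa y_\sigma).$$
Terms whose last nonconstant factor comes from block $i$ have $1\le y_\sigma\le7\sqrt{k_i}$. Their coefficients have bounds independent of $\kappa$, with sum at most $4(6e^{-b})^{k_i}$. Averaging over $\kappa$ gives
$$|p(0)|\le\sum_i4(6e^{98-b})^{k_i}\|p\|_1\le e^{-k}\|p\|_1.\qquad∎$$

Integrating this bound gives a constant $C_1$ such that, for $p\ne0$,
$$\int_{-\infty}^x|p|\ge\tfrac{\alpha c}2\|p\|_1\quad\Longrightarrow\quad x\ge\min_m(t_m-b\sqrt m)-C_1. \tag{2}$$

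**Lemma B.2 (Two interpolation problems).**

1. *For each list $Z$ of length $2K$, there is a unique union $\mathcal C$ of $K$ compact intervals, with endpoints $y_1<\dots<y_{2K}$, such that $\phi*1_{\mathcal C}-c$ vanishes on $Z$. It satisfies $y_j\ge\min_{m\ge j}(z_m-b\sqrt m)-C_1$.*
2. *For each $y_1<\dots<y_{2K}$, there is a unique positive measure $\lambda$ with $K$ atoms $\theta'_1<\dots<\theta'_K$ such that $\phi*\lambda(y_j)=1$ for all $j$. It satisfies $\theta'_j\ge\min_{m\ge2j-1}(y_m-b\sqrt m)-C_1$.*

*Both solutions depend continuously on the data and commute with reflection.*

*Proof.* (1) We use the generalized Neyman–Pearson lemma (Lehmann and Romano, 2005, Theorem 3.6.1). It says that when finitely many integrals of a function $0\le I\le1$ are fixed at an interior feasible value, a further integral $\int I\psi$ has a maximizer that thresholds $\psi$ plus a combination of the constraint functions.

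Require $\phi*I-c$ to vanish on $Z$. This is an interior constraint because $I\equiv c$ satisfies it. Take $\psi=-\phi(\cdot-t)$ with $t>\max Z$. We obtain $I=1\{q>0\}$, where $q$ has $2K+1$ centres and is negative near $+\infty$. So $I-c$ has at most $2K$ sign changes. It has at least $2K$, since it is orthogonal to every sum with centres $Z$. This proves existence.

Any other solution $\mathcal C'$ is likewise $\{q'\ge0\}$, with $q'-q$ a sum with centres $Z$: prescribe the endpoints of $\mathcal C'$ as the zeros of $q'$. The integrals of $1_{\mathcal C'}-1_{\mathcal C}$ against $q'$ and $q$ are equal. The first is nonnegative and the second nonpositive, which forces $\mathcal C'=\mathcal C$.

For the bound, take $p$ with centres $z_j,\dots,z_{2K}$ and zeros $y_{j+1},\dots,y_{2K}$. The function $(I-c)p$ has integral zero and constant sign on $(y_j,\infty)$. Since $\alpha c\le|I-c|\le1$, (2) applies at $y_j$.

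(2) For a Chebyshev system of $2K$ functions on a compact interval, each interior point of the moment cone is represented by a positive measure with exactly $K$ atoms (Karlin and Studden, 1966, Chapter II). Take the functions $\phi(\cdot-y_j)$. The moment vector $(1,\dots,1)$ of Lebesgue measure is interior to their cone over $\mathbb R$, because every nonzero nonnegative Gaussian sum has positive integral. It is therefore interior to their cone over some compact interval, which gives existence. The difference of two solutions with at most $K$ atoms yields a sum with at most $2K$ centres and $2K$ zeros, which gives uniqueness.

Take $p$ with centres $y_{2j-1},\dots,y_{2K}$, a simple zero at $\theta'_j$, and double zeros at the later atoms. Choose its sign so that $p\ge0$ to the right of $\theta'_j$. Then $\int p=\int p\,d\lambda\le0$, so (2) applies at $\theta'_j$.

Uniqueness gives the reflection property. The bounds and their reflections keep the solutions bounded along convergent data. Every limit point solves the limiting problem, so uniqueness also gives continuity. ∎

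*Proof of the theorem.* Let $B>2b$ be a large constant, and put $\beta_j=B(\sqrt j-\sqrt{2K})$. Let $\mathcal K$ be the nonempty compact convex set of lists $\theta$ of length $K$ with
$$\theta_j\ge\beta_j,\qquad\theta_{K+1-j}\le-\beta_j\qquad(1\le j\le K).$$
Given $\theta\in\mathcal K$, form $Z$ by adjoining $K$ copies of $0$. The two parts of Lemma B.2 define a continuous map $\theta\mapsto y\mapsto\theta'$. We claim that $\theta'\in\mathcal K$. By reflection it suffices to check the lower bounds.

We have $z_m\ge\beta_m$ for all $m\le2K$. Hence
$$y_m\ge\beta_m-b\sqrt m-C_1,\qquad\theta'_j\ge\beta_{2j-1}-2b\sqrt{2j-1}-2C_1.$$
For $j\ge2$ we have $j\le\frac23(2j-1)$, so $\theta'_j\ge\beta_j$ once $B$ is large.

Suppose that $\theta'_1<\beta_1$, and put $\xi=\min_{m\ge2}(y_m-b\sqrt m)$. Then $\xi-\theta'_1\ge(\sqrt2-1)B-C$. Since $\theta'_1\ge\min\{y_1-b,\xi\}-C_1$, for large $B$ we get
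$$y_1-b-C_1\le\theta'_1<\beta_1\le y_1+b+C_1.$$
The equation $\phi*\lambda(y_1)=1$ now bounds the first weight: $\lambda_1\le1/\phi(b+C_1)$. Take $p\ge0$ with centres $y_2,\dots,y_{2K}$ and double zeros at $\theta'_2,\dots,\theta'_K$. By Lemma B.1,
$$\|p\|_1=\lambda_1p(\theta'_1)\le\lambda_1e^{1-(\xi-\theta'_1)^2/b^2}\|p\|_1.$$
This is impossible for a large $B$ that does not depend on $K$. The claim follows.

Brouwer's theorem gives a fixed point $\theta'=\theta$. There, $\phi*\lambda-1$ has the $2K$ zeros $y_j$, and by Rolle's theorem it has no others. Thus $\mathcal C=\{\phi*\lambda\ge1\}$. Every atom lies in $Z$, so its coverage is exactly $c$. By the duality inequality in B.1, $\mathcal C$ and $\lambda$ are optimal for $\Theta=\{\theta_1,\dots,\theta_K\}$. Proposition 2.1 supplies the matching upper bound. ∎

### B.3 Proof of Proposition 4.2

From now on $\Theta=[-A,A]$. Put $\rho(t)=\max\{\alpha t,-ct\}$ and $V=vH=\rho(H)$. Then $V\ge\alpha c|H|$, and $V'=vH'$ almost everywhere. Interior atoms are minima of $G$, so as measures
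$$G\lambda=0,\qquad G'\lambda=\tau(\delta_{-A}-\delta_A),\qquad\text{where }\tau=\lambda(\{-A\})G'(-A). \tag{3}$$
For $R\ge4$ define
$$\mathcal N_R(F;x)=\sup_{s,\eta\in\mathbb R}|F(x+s+i\eta)|\exp\Big\{-\frac{s^2}{16R^2}-\frac{R^2\eta^2}{16}\Big\}.$$

**Lemma B.3 (Conservation law).** *For $|x|\le A$ and each $F\in\{H,G\}$,*
$$|\tau-c|+\phi_R*|G|(x)\le CR^2\mathcal N_R(F;x)+Ce^{-d(x)^2/(2R^2)}.$$

*Proof.* For $j\in\{0,2\}$ and $t\in[0,1]$, put
$$B_j(t,x)=\iint(\theta-y)^j\phi(\theta-y)\,\phi_R(y+t(\theta-y)-x)\,du(\theta)\,v(y)\,dy.$$
Let $\Sigma(x)=\int_0^1B_2(t,x)\,dt$. Differentiating in $x$ and integrating in $t$ gives
$$\Sigma'(x)=\int\phi_R(\theta-x)G'(\theta)\,du(\theta)+\int\phi_R(y-x)V'(y)\,dy.$$
As $x\to-\infty$, both $\Sigma$ and $V$ tend to $c$, and $G$ tends to $-c$. Integrating and using (3), we obtain
$$\tau\,\phi_R*1_{[-A,A]}-c=\Sigma+\phi_R*G-\phi_R*V.$$
Here $\phi_R*V=B_0(0,\cdot)$ and $\phi_R*G=-B_0(1,\cdot)$. Also $\tau$ and $G$ are bounded, and $G\ge0$ on $[-A,A]$. It therefore suffices to prove $|B_j|\le CR^2\mathcal N_R(F;x)$.

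Put $\sigma^2=R^2/(R^2+t^2)$ and $m=t(x-y)/(R^2+t^2)$. The product of the two Gaussians in $B_j$ equals $\phi_{\sqrt{R^2+t^2}}(x-y)\,\phi_\sigma(\theta-y-m)$. Apart from the first factor, the $\theta$-integral is a combination of $U,U',U''$ at $y+m$, with coefficients $O(1+m^2)$, where
$$U=\phi_\sigma*u=\mathbb E\,H(\cdot+i\sqrt{1-\sigma^2}\,\mathsf g),\qquad\mathsf g\sim N(0,1).$$
We have $1-\sigma^2\le R^{-2}$ and $|y+m-x|\le|y-x|$. Cauchy's estimate with radius $1/R$ bounds each of the three values by $CR^2\mathcal N_R(H;x)e^{(x-y)^2/(8R^2)}$. Integration in $y$ proves the bound for $H$. For $G$, exchange $(\theta,u,t)$ with $(y,v,1-t)$ and use Proposition 2.1(2). ∎

*Proof of the proposition.* Put $D=d(x)$, $R=\sqrt D$ and $E=\phi_R*V$. We first prove
$$E(x)\le\exp\{-(1-o(1))\Lambda(x)\}. \tag{4}$$

**Step 1: a touching point.** Fix $\varepsilon>0$; constants in Steps 1–3 may depend on it. Choose a smooth $L\ge0$, compactly supported in $(-1,1)$, with
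$$\sup\sqrt{2L}\,|L'|<\pi,\qquad L(0)\ge\tfrac12(3\pi)^{2/3}-\varepsilon.$$
This amounts to approximating the tent $3\pi(1-|s|)$ by $(2L)^{3/2}$, with slope strictly below $3\pi$. Set $\ell(y)=D^{2/3}L((y-x)/D)$. For (4) it suffices to show that $Ee^\ell\le e^{\varepsilon D^{2/3}}$ for large $D$.

Suppose this fails along a sequence with $D\to\infty$. As $E$ is bounded, $Ee^\ell$ attains its maximum at a point $y_0$ with $\ell(y_0)\asymp D^{2/3}$ and $d(y_0)\ge D/C$. Put
$$a=\ell'(y_0)=O(D^{-1/3}),\qquad\Omega=\sqrt{2\ell(y_0)}\asymp D^{1/3}.$$
Along a subsequence, $a\Omega\to s_0$ with $|s_0|<\pi$. Translate coordinates so that $y_0=a(R^2+1)$. The new origin still has depth at least $D/C$.

Define $W(y)=\phi*(e^{a\cdot}u)(y)=e^{ay+a^2/2}H(y+a)$. Then
$$\phi_R*\rho(W)(s)=e^{as+a^2(R^2+1)/2}E(y_0+s).$$
Let $\mu$ be the value at $s=0$. By maximality, the displayed function is at most $\mu e^{CD^{-4/3}s^2}$. Averaging it against $\phi_{\sqrt8R}$, and recalling how $y_0$ was chosen, gives
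$$\int\phi_{3R}|W|\le C\mu,\qquad\mu\ge e^{\varepsilon D^{2/3}-\Omega^2/2}. \tag{5}$$

**Step 2: moving the weight through the convolution.** By the three-lines theorem, $I(\eta)=\|(\phi_{3R}W)(\cdot+i\eta)\|_1$ is log-convex. Proposition 2.1 gives $I(\eta)\le\exp\{(1+R^{-2})\eta^2/2+CD^{1/3}\}$, and in particular $I(\pm\Omega)\le\mu e^{\Omega^2}$. Together with (5), these bounds give
$$I(\eta)\le C\mu e^{\Omega|\eta|+\eta^2}\qquad(\eta\in\mathbb R). \tag{6}$$
Apply Cauchy's formula with radius $r=\sqrt j/\Omega$, using $\phi_{2R}(y)\le Ce^{r^2}|\phi_{3R}(y+\zeta)|$ for $|\zeta|=r$. This yields
$$\int\phi_{2R}|W^{(j)}|\le C^{j+1}\sqrt{j!}\,\Omega^j\mu.$$

Let $\psi(\theta)=e^{a\theta}\phi_{\sqrt{R^2-1}}(\theta)$, $g=\phi_RW$ and $g_s=\phi*(\psi(\cdot+s)u)$. We have $\phi*(e^{(a+ik)\cdot}u)(y)=e^{iky-k^2/2}W(y+ik)$. Fourier inversion of the Gaussian in $\psi$, followed by Taylor expansion of $W$, gives
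$$g_s(y)=e^{as}\sum_{j\ge0}\frac{\phi_R^{(j)}(y+s)\,W^{(j)}(y)}{j!}.$$
The interchange is absolutely convergent for large $R$. For $|s|\le1$, the standard bound $|\phi_R^{(j)}(y+s)|\le C^{j+1}\sqrt{j!}\,R^{-j}\phi_{2R}(y)$ now gives
$$\|g_s-g\|_1\le C(|a|+\Omega/R)\mu=o(\mu). \tag{7}$$

**Step 3: a maximum too close to a minimum.** Let $\Psi(s)=\int v(y)g(y-s)\,dy$. Since $-c\le v\le\alpha$, for real $s$ we have
$$\Psi(s)\le\int\rho(g)=\mu=\Psi(a).$$
For $|s|\le1$, (7) gives
$$\Psi(s)=\int(\psi G)(\theta+s)\,d\lambda(\theta)-\int\psi G+o(\mu).$$
Both integrals are at least $-o(\mu)$. Indeed $G\ge0$ within $D/C$ of the origin, and the remaining tails of $\psi$ contribute $O(e^{-D/C})$. The first integral vanishes at $s=0$. Hence $\Psi(0)\le o(\mu)$, and $\Psi(s)\ge\Psi(0)-o(\mu)$ for $|s|\le1$.

By (6), a subsequence of $\Psi(\cdot/\Omega)/\mu$ converges locally uniformly to an entire function $f$ with $|f(\zeta)|\le Ce^{|\operatorname{Im}\zeta|}$. On $\mathbb R$, it has maximum $f(s_0)=1$ and minimum $f(0)\le0$.

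The Bernstein–Szegő inequality states that a real entire function of exponential type at most $1$ with $|f|\le1$ on $\mathbb R$ satisfies $f^2+f'^2\le1$ there (Boas, 1954, §11.4). After rescaling the range of our $f$ to $[-1,1]$, it shows that $\arcsin f$ is $1$-Lipschitz. Thus $|s_0|\ge\pi$, a contradiction. This proves (4).

**Step 4: pointwise bounds.** Return to the original coordinates, and consider the $L^1$ norm of $\phi_R(\cdot-x)H$ on horizontal lines. By (4) it is at most $e^{-\omega^2/2+o(\omega^2)}$ at height $0$. It is at most $e^{\omega^2/2+o(\omega^2)}$ at heights $\pm(\omega+1)$. Log-convexity and the sub-mean inequality on unit discs prove the proposition for $H$.

It follows that $\mathcal N_R(H;x)\le e^{-(1-o(1))\Lambda(x)}$, because the weight makes the ranges $|s|\ge D^{0.9}$ and $|\eta|\ge1$ negligible. Lemma B.3 gives the same bound for $\phi_R*|G|(x)$, and the preceding paragraph then applies to $G$. ∎

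Taking $x=0$ in the last application of Lemma B.3 also gives
$$|\tau-c|\le e^{-(1-o(1))\Lambda(0)}. \tag{8}$$

### B.4 Proof of Proposition 4.3

For $(w,F)=(u,H)$ or $(v\,dt,G)$,
$$\int e^{ik(t-x)}\phi(t-x)\,dw(t)=e^{-k^2/2}F(x+ik).$$
Fix a small $\delta>0$ and put $\omega'=(1-\delta)\omega(x)$. By Proposition 4.2, the right side is exponentially small in $\omega^2$ for $|k|\le\omega'$. Hence every fixed integrable $\psi$ with Fourier support in $[-1,1]$ satisfies
$$\omega'\int\psi(\omega'(t-x))\,\phi(t-x)\,dw(t)\to0. \tag{9}$$

For the atoms, take $L>\pi$ and
$$\psi(t)=\frac{(L^2-t^2)\cos^2(t/2)}{(\pi^2-t^2)^2}.$$
It is nonpositive outside $[-L,L]$, and Poisson summation over $\pi+2\pi\mathbb Z$ gives $\int\psi>0$. If no atom lay within $L/\omega'$ of $x$, the left side of (9) with $w=u$ would be at most $-\phi(0)\int\psi+o(1)$, a contradiction.

For the pieces, take
$$\psi(t)=\frac{\cos t-\cos\pi c}{\pi^2c^2-t^2},\qquad v_0(t)=1\{\cos t>\cos\pi c\}-c.$$
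The function $v_0$ is $2\pi$-periodic with mean zero, so $\int\psi v_0=0$. Suppose $\tilde v(t)=v(x+t/\omega')$ equals $\alpha$ on $[-L,L]$, where $\pi c<L<\pi$. Then $\psi(\tilde v-v_0)\ge0$ almost everywhere, and so $\int\psi\tilde v\ge\int_{\pi c}^L\psi>0$. This contradicts (9).

For the holes, replace $(v,c)$ by $(-v,\alpha)$. In each case, choose $\delta$ small and $L$ close to its lower limit. ∎

### B.5 A Doubly Stochastic Matrix

For lists of equal length, let
$$J(S;T)=\frac{\det[e^{s_it_j}]}{\Delta(S)\Delta(T)},\qquad P_{ij}(S;T)=\partial_{s_i}\partial_{t_j}\log J(S;T),$$
where $\Delta$ is the Vandermonde product. The function $J$ is entire and symmetric in each list. We write $S\oplus s$ and $S\ominus s$ for inserting and deleting a point, and $\delta S$ for the vector of consecutive gaps.

**Lemma B.4 (Harnack inequalities).**

1. *$J>0$, and $P$ is doubly stochastic with positive entries.*
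2. *For all $i,i',j$,*
$$\Big|\log\frac{P_{i'j}}{P_{ij}}\Big|\le2\min\big\{|s_i-s_{i'}|\,\|\delta T\|_\infty,\ \|\delta S\|_2\|\delta T\|_2\big\}.$$
*The same holds with the roles of rows and columns exchanged.*
3. *Let $Z$ have one point fewer than $T$, and put $Q_k(s)=\partial_s\partial_{t_k}\log J(Z\oplus s;T)$. Then $Q_{k'}/Q_k$ is nondecreasing for $k'>k$. For $s<s'$ and $a=(Z\oplus s')-(Z\oplus s)$,*
$$\frac1{s'-s}\int_s^{s'}Q_k\le Q_k(s)\exp\Big\{\sum_i\sum_{j<k}a_i\bar P_{ij}(t_{j+1}-t_j)\Big\}.$$
*Here $\bar P$ is the average of $P$ over the segment from $Z\oplus s$ to $Z\oplus s'$ and the segment from $T$ to some list interlacing $T\oplus t_k$.*

*Proof.* Factor $e^{st_j}$ out of column $j$ and subtract consecutive columns. This gives the branching formula
$$J(S\oplus s;T)=\int_{t_j\le u_j\le t_{j+1}}J(S;U)\,e^{s(\sum t_j-\sum u_j)}\frac{\Delta(U)}{\Delta(T)}\,dU.$$
The measure $\Delta(U)\,dU/\Delta(T)$ has positive total mass independent of $T$, so repeated points are handled by limits. Induction gives $J>0$. The weights do not involve $S$, so for any $S,S'$ there is a list $U$ interlacing $T$ with
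$$\frac{J(S'\oplus s;T)}{J(S\oplus s;T)}=\frac{J(S';U)}{J(S;U)}. \tag{10}$$

The Desnanot–Jacobi identity, with two columns merging at $t_k$, reads
$$\frac1{s'-s}\int_s^{s'}Q_k=\frac{J(Z\oplus s\oplus s';T\oplus t_k)\,J(Z;T\ominus t_k)}{J(Z\oplus s;T)\,J(Z\oplus s';T)}. \tag{11}$$
Letting $s'\to s$ gives
$$P_{ij}=\frac{J(S\oplus s_i;T\oplus t_j)\,J(S\ominus s_i;T\ominus t_j)}{J(S;T)^2}>0. \tag{12}$$
Translating $T$ by $t$ adds $t\sum s_i$ to $\log J$. Thus the rows of $P$ sum to one, and by symmetry so do the columns. This proves part 1. Integrating over two segments gives
$$\log\frac{J(S';T')\,J(S;T)}{J(S';T)\,J(S;T')}=(S'-S)^\top\bar P\,(T'-T), \tag{13}$$
where $\bar P$ is doubly stochastic.

For part 2, put $Y=S\ominus s_i\ominus s_{i'}$ and $\tilde T=T\oplus t_j$. By (12) and two applications of (10),
$$\frac{P_{i'j}}{P_{ij}}=\frac{J(Y\oplus s_{i'};U)\,J(Y\oplus s_i;T\ominus t_j)}{J(Y\oplus s_i;U)\,J(Y\oplus s_{i'};T\ominus t_j)}.$$
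The $m$-th entries of $U$ and of $T\ominus t_j$ both lie in $[\tilde t_m,\tilde t_{m+2}]$. Up to sign, the nonzero entries of $(Y\oplus s_{i'})-(Y\oplus s_i)$ are the gaps of $S$ between $s_i$ and $s_{i'}$. Now apply (13), noting that $\bar P$ has norm one on both $\ell^\infty$ and $\ell^2$.

For part 3, (12) shows that $Q_{k'}/Q_k$ is a constant times
$$J(Z\oplus s\oplus s;T\oplus t_{k'})\big/J(Z\oplus s\oplus s;T\oplus t_k),$$
which is nondecreasing in $s$ by part 1. Next divide (11) by $Q_k(s)$ and apply (10) and (13). The ratio is $\exp\{a^\top\bar P(U-T)\}$ for some $U$ interlacing $T\oplus t_k$. Finally $a\ge0$, while $u_j\le t_{j+1}$ for $j<k$ and $u_j\le t_j$ for $j\ge k$. ∎

### B.6 Proof of Theorem 4.1

Put
$$n^*=\int_{-A}^A\nu=\frac{3^{4/3}}{2\pi^{2/3}}A^{4/3},\qquad n=2M.$$
Proposition 4.3 gives $n\ge(1-o(1))n^*$. We prove the reverse inequality.

**Step 1: a sum with the maximal number of zeros.** By (8), $\tau>0$ for large $A$, so $\pm A$ are atoms. The sum $G'$ vanishes at each interior atom and between consecutive atoms. Hence $2N-3\le2M-1$, and Proposition 2.1 leaves two cases.

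- **Case I, $N=M+1$.** Put $f=G'$ and $F=H$, and let $T$ list the endpoints of the pieces.
- **Case II, $N=M$.** Put $f=H'$ and $F=G$, and let $T$ list each atom twice.

In both cases $f$ has the $n$ centres $T$ and exactly $n-1$ real zeros, whose list we call $Z$. Both lists are symmetric and lie in $[-A',A']$. The function $F$ vanishes on $t_2,\dots,t_{n-1}$, with multiplicity.

In Case I, $Z$ consists of the interior atoms and one point between each pair of consecutive atoms. In Case II, it interlaces the endpoints of the pieces. By Proposition 4.3, gaps of $T$ or $Z$ at depth $d$ are therefore $O((1+d_+)^{-1/3})$. So for $|s|\le A'+1$,
$$\|\delta T\|_\infty+\|\delta(Z\oplus s)\|_\infty\le C,\qquad\|\delta T\|_2^2+\|\delta(Z\oplus s)\|_2^2\le CA^{2/3}. \tag{14}$$
Define $Q_k$ as in Lemma B.4. Then $Q_k>0$ and $\sum_kQ_k=1$.

**Step 2: a positive representation.** Let $F^*(t)=\max_{|\zeta|\le1}|F(t+\zeta)|$. We claim that, for $3\le k\le n-2$,
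$$\int_{-A'-1}^{-A'}Q_k\le CF^*(t_k)+CA|\tau-c|. \tag{15}$$
Since its zeros determine it, $f(s)$ is a constant times $e^{-s^2/2}\prod_i(s-z_i)\,J(Z\oplus s;T)$. Keep the constant and $Z$ fixed, and differentiate this expression in the centre $t_k$, moving both copies in Case II. The derivative is a Gaussian sum $p=rf$, where $r'=Q_k$ in Case I and $r'=2Q_k$ in Case II.

In Case I, $p$ is $\pm\phi'(\cdot-t_k)$ plus a sum with centres $T$. As $H$ vanishes on $T$, we have $\int p\,du=\pm H'(t_k)$. Evaluating $\int rG'\,du$ instead by (3) and integration by parts gives
$$\pm H'(t_k)=\int\big(G+c-\tau1_{[-A,A]}\big)Q_k.$$
The bracket is at least $-|\tau-c|$ on $[-A,A]$ and positive elsewhere. Cauchy–Schwarz and $G(-A)=0$ give $G(s)+c\ge c^2e^{-(s+A)^2}$. Cauchy's estimate for $H'(t_k)$ now yields (15).

In Case II, let $\lambda_*$ be the weight of the atom $t_k$. Then
$$p=-\lambda_*\phi''(\cdot-t_k)+\sum_j\big[\gamma_j\phi(\cdot-\theta_j)+\gamma'_j\phi'(\cdot-\theta_j)\big].$$
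The extreme centres dominate at infinity, so $r(-\infty)=\gamma'_1/\lambda_1$ and $r(\infty)=\gamma'_N/\lambda_N$. By (3),
$$\int pv=-\lambda_*G''(t_k)+\tau\int r'.$$
On the other hand, $\int pv=\int rV'=\int(c-V)r'$. Therefore
$$\lambda_*G''(t_k)=2\int(V+\tau-c)\,Q_k.$$
We have $V\ge0$ everywhere, $V\ge c/2$ outside $(-A',A')$, and $\lambda_*\le C$. With (8), this again gives (15).

**Step 3: a rough count.** We show that
$$\text{every interval of length }A^{1/3}\text{ contains at most }CA^{2/3}\text{ points of }T. \tag{16}$$
Lemma B.4(2), (14) and $n\le CA^2$ give $Q_k(s)\ge e^{-CA^{2/3}}$ for all $k$ and all $|s|\le A'+1$. By (15), either $F^*(t_k)$ or $|\tau-c|$ is at least $e^{-CA^{2/3}}$.

In both cases there is a complex point within $O(A^{1/3})$ of $t_k$ at which $|F|\ge e^{-O(A^{2/3})}$. This is immediate in the first case. In the second it follows from Lemma B.3 with $R=4$, provided $d(t_k)$ exceeds a large multiple of $A^{1/3}$. At smaller depths, use one of the points $\pm A'$. Jensen's formula about that point, with radius of order $A^{1/3}$, proves (16).

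**Step 4: averaging the gaps.** Consider consecutive gaps $a_i$ of $Z$ or $T$ that tile an interval, with the two end gaps allowed to be partial. Group those at depth at least $\sqrt A$ into blocks of between $\lfloor\log A\rfloor$ and $2\lfloor\log A\rfloor$ gaps. Leave the other, *shallow*, gaps as singletons. Let $\bar a_i$ be the average gap in the block of $i$.

Proposition 4.3 and the description of $Z$ give
$$\bar a_i\le(1+o(1))/\nu(y)\quad\text{for every }y\text{ in a nonshallow block containing gap }i. \tag{17}$$
Such blocks have length $o(1)$. By Lemma B.4(2) and (14), the corresponding rows or columns of every $\bar P$ used below agree entrywise up to a factor $1+o(1)$. We may therefore replace gaps by their block averages at the cost of that factor.

Fix a small $\varepsilon>0$, and suppose $-(1-\varepsilon)A\le t_k\le-\varepsilon A$. Apply Lemma B.4(3) with $s\in[-A'-1,-A']$ and $s'=0$. Write $b_j=t_{j+1}-t_j$ for $j<k$, and put $\sigma=1/\nu(t_k)$. For $a,b\ge0$,
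$$ab\le\varphi_1(a)+\varphi_2(b),\qquad\varphi_1(a)=\tfrac12(a^2-\sigma^2)_+,\quad\varphi_2(b)=\sigma b+\tfrac12(b-\sigma)_+^2.$$
Both functions $\varphi_l(t)/t$ are nondecreasing and $1$-Lipschitz. Shallow gaps contribute $O(\sqrt A)$ to the sums below. Double stochasticity and (17) thus give
$$\begin{aligned}
\sum_i\sum_{j<k}\bar a_i\bar P_{ij}\bar b_j&\le\sum_i\varphi_1(\bar a_i)+\sum_{j<k}\varphi_2(\bar b_j)\\
&\le\frac12\int_{-A}^{t_k}\Big(\frac1\nu-\sigma^2\nu\Big)+\frac12\int_{-A}^{t_k}\Big(\frac1\nu+\sigma^2\nu\Big)+o(A^{2/3})\\
&=\Lambda(t_k)+o(A^{2/3}).
\end{aligned}$$
By symmetry, $Q_{n+1-k}(s)=Q_k(-s)$. The monotone ratio in Lemma B.4(3) then gives $Q_k(s)\ge Q_k(-s)$ for $s\le0$. We conclude that
$$Q_k(s)\ge e^{-\Lambda(t_k)-o(A^{2/3})}\int_{-A'}^{A'}Q_k,\qquad s\in[-A'-1,-A']. \tag{18}$$

Call $k$ *good* if $\int_{-A'}^{A'}Q_k\ge1/n$. Since $\Lambda(t_k)\le(1-\varepsilon)^{2/3}\Lambda(0)$, (8) makes the last term of (15) negligible. By (18) and reflection,
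$$F^*(t_k)\ge e^{-\Lambda(t_k)-o(A^{2/3})}\quad\text{if }k\text{ is good and }\varepsilon\le|t_k|/A\le1-\varepsilon. \tag{19}$$

**Step 5: there are many good indices.** Let $a=(Z\oplus A')-(Z\oplus(-A'))$, and average $P(\cdot\,;T)$ along this segment. Then $\int_{-A'}^{A'}Q_k=\sum_ia_i\bar P_{ik}$.

Put $w_i=\sum_{k\text{ good}}\bar P_{ik}$. The indices that are not good have total integral at most one. So $\sum_ia_i(1-w_i)\le1$, and by block averaging $\sum_i\bar a_i(1-w_i)\le2$. Let $\nu_i$ be a value of $\nu$ on the block of $i$. By (17),
$$\#\{k\text{ good}\}=\sum_iw_i\ge(1-o(1))\sum_{i\text{ nonshallow}}w_i\bar a_i\nu_i\ge(1-o(1))n^*. \tag{20}$$

**Step 6: the sharp count.** Partition $\mathbb R$ into cells of length $(\varepsilon A)^{1/3}/3$. Call a cell *regular* if it lies in $\{\varepsilon A\le|y|\le(1-\varepsilon)A\}$.

Suppose a regular cell $I$ contains $t_k$ with $k$ good. Put $\omega=\omega(t_k)$ and $r=\omega/2$. Choose $\zeta$ within distance one of $t_k$ at which $|F(\zeta)|=F^*(t_k)$. Let $m(t)$ count the zeros of $F$ within distance $t$ of $\zeta$. Jensen's formula, (19) and Proposition 4.2 give
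$$\int_0^r\frac{m(t)}t\,dt\le\frac{2\omega r}\pi+o(\omega^2).$$
By Proposition 4.3, every nearby interval of length at least one contains at least $(1-o(1))\omega/\pi$ points of $T$ per unit length. These points already contribute $2\omega r/\pi-o(\omega^2)$ to the left side. The cell $I$ lies within $r/2$ of $\zeta$, so each further point in $I$ contributes at least $\log2$. Hence $I$ contains at most $(1+o(1))\int_I\nu$ points of $T$.

By (16), at most $C\varepsilon A^{4/3}$ points lie outside regular cells. So (20) shows that the regular cells containing a good point have total $\nu$-mass at least $n^*-C\varepsilon A^{4/3}$. Each regular cell has $\nu$-mass at least $(\varepsilon A)^{2/3}/C$. Thus at most $C\varepsilon^{1/3}A^{2/3}$ regular cells contain no good point. Applying (16) to those cells gives
$$n\le(1+o(1))n^*+C\varepsilon^{1/3}A^{4/3}.$$
Since $\varepsilon$ is arbitrary, $2M=(1+o(1))n^*$.

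It remains to identify the lengths. By Proposition 4.3, a piece at depth at least $\sqrt A$ has $\nu$-mass at most $2c+o(1)$, and such a hole has $\nu$-mass at most $2\alpha+o(1)$. There are at most $M$ of each, and their masses sum to $(2+o(1))M$. Hence all but $o(M)$ pieces and holes attain these bounds asymptotically. Finally, Propositions 2.1 and 4.2 give $|\mathcal C|=\int(G+c)=2cA+O(1)$. ∎

### B.7 Proof of Corollary 4.4

Take nets with mesh tending to zero. A subsequence of their dual maximizers converges weakly to a measure $\tilde\lambda$. It is a maximizer for $[-A,A]$, because $\mathcal D$ is weakly continuous and any measure can be rounded to the nets.

Counting the zeros of $G'$ as in Step 1 of B.6 shows that $\tilde\lambda$ has at most $M+1$ atoms. Hence $\phi*\tilde\lambda-1$ has at most $2M+2$ real zeros. By Proposition 2.1(1), it has exactly $2M$ sign changes.

The functions $H$ of the nets converge to it locally uniformly in $\mathbb C$, and their real zeros lie in $[-A',A']$. Sign changes persist under this convergence, and Hurwitz's theorem bounds the number of zeros. Eventually each has at least $2M$ sign changes and at most $2M+2$ real zeros, so $M(\Theta)\in\{M,M+1\}$. ∎
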